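# Which costs can a probabilistic motion planner minimize? An exact criterion for homogeneous steering

Claude

*Autonomous unpublished manuscript*

**Abstract.** PRM\* and RRT\* assemble trajectories from the output of a steering function, which is often designed for a different cost than the one being minimized. Lukyanenko and Soudbakhsh showed that this mismatch can destroy asymptotic optimality, and asked which costs are compatible with a given steering function. We study the question for Lipschitz control systems with a compact control set and at least two directions of motion, assuming that the targets to which one can steer in time $r$ have volume comparable to $r^Q$. We answer it for positive continuous running costs and homogeneous steering, which includes rules depending only on relative pose. Form the convex hull of the origin and the displacements per unit cost. Some radius sequence makes the planners asymptotically optimal exactly when arbitrarily short edges approximate each nonzero extreme point of this body on a positive volume of targets. PRM\* is asymptotically optimal for all radii $r_n\to0$ with $nr_n^Q\to\infty$ exactly when the fraction of such targets stays bounded below. Without homogeneity we obtain separate necessary and sufficient conditions. We also treat continuous non-additive costs for PRM\*, and show that prefixing one random constant control makes any steering function in our class compatible with every running cost. Applications include fleets of sub-Riemannian and Reeds-Shepp vehicles.

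**Index Terms:** Sampling-based motion planning, asymptotic optimality, steering functions, non-holonomic systems, multi-robot systems.

## I. Introduction

This paper determines when a cost and a steering function work together in a sampling-based planner. Optimality of the steering function turns out to be unnecessary, and optimality for a comparable cost is insufficient. What matters is how often the steering function is efficient in certain extreme directions singled out by the cost.

### A. Costs in sampling-based planning

A sampling-based planner draws random states, joins nearby ones by a local routine `Extend`, and searches the resulting graph. Karaman and Frazzoli [2] introduced the planners PRM\* and RRT\*, designed to converge to the optimal cost. The analysis of RRT\* was later corrected in [3], and Solovey and Kleinbort [4] used percolation to obtain Euclidean near-optimality at radii of order $n^{-1/d}$. With straight edges, convergence is known for line-integral costs [5] and for a class of direction-dependent costs [6]. Approximate Riemannian geodesics are used as edges in [7].

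Lukyanenko and Soudbakhsh [1] extended the guarantees to Ahlfors-regular metric spaces, assuming that the cost is length and that `Extend` returns geodesics. They also showed why other costs are delicate. A planner whose edges are Manhattan staircases cannot minimize Euclidean length, although the two metrics are bi-Lipschitz. They left open the problem of deciding which costs are compatible with a search framework.

The first contribution of this paper solves that problem for running costs and homogeneous steering, under the regularity hypotheses of Assumptions 1. Theorem II.1 gives one exact criterion for convergence at some radius, valid for both planners. It gives a second for convergence of PRM\* at all radii above the scale $n^{-1/Q}$. The steering function need only be measurable, and the system need not be reversible. Without homogeneity, Theorem II.2 gives necessary and sufficient conditions that differ only in their uniformity over nearby states.

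### B. Steering for non-holonomic and multi-vehicle systems

The optimality analyses for non-holonomic and kinodynamic systems in [8]–[11] connect states by optimal trajectories, which are known explicitly for few systems. Conditions under which inexact steering preserves *completeness* appear in [12], [13]. Other planners avoid steering altogether by propagating random controls [14], [15].

The second contribution describes what a steering function can do independently of the cost. We attach to it a set of control distributions, its *repertoire*. If the repertoire allows two directions of motion and edges far from it are sufficiently rare, then PRM\* solves the control problem restricted to the repertoire, up to the distinction between open and closed constraints (Theorem II.8). This holds for continuous coercive costs, additive or not. We then characterize the homogeneous steering functions that work for all continuous costs, and show how to give this property to any steering function satisfying our assumptions (Theorem II.10).

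The proofs use several classical tools: relaxed controls [16], comparison with oriented percolation [17], and a Filippov-type tracking estimate [18]. Time-ordered chains of samples come from [3], and random constant controls from propagation-based planners such as [14]. The role of the convex hull parallels Pansu's description of word metrics at large scales [19].

### C. Outline of the paper

Section II states the assumptions and the criterion, proves it, and then treats non-additive costs. Section III begins with the Manhattan example. It then shows that the fleet steering of [1] works with every cost for sub-Riemannian vehicles, and determines exactly which running costs it works with for Reeds-Shepp cars.

## II. Compatibility and Convergence Guarantees

### A. Mathematical Preliminaries

A *control system* is an equation $\dot x=f(x,u)$ on $\mathbb R^N$, with $u$ in a compact subset $U$ of a Euclidean space. We take $f$ continuous, and Lipschitz in $x$ uniformly in $u$. A *trajectory* $\gamma$ is a solution together with its measurable control $u:[0,T]\to U$. A *running cost* is a continuous function $L:\mathbb R^N\times U\to(0,\infty)$, and it assigns to $\gamma$ the cost
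$$J(\gamma)=\int_0^T L(\gamma(t),u(t))\,dt .$$

Throughout, the *velocity* of a trajectory means its displacement divided by its cost. This is a weighted average of $f/L$ along the trajectory. Short trajectories near $x$ therefore have velocities near the compact convex set
$$K(x)=\operatorname{conv}\big(\{0\}\cup\{f(x,u)/L(x,u):u\in U\}\big).$$
We call the nonzero extreme points of $K(x)$ the *extreme velocities* at $x$. Each has the form $f(x,u)/L(x,u)$, and together with $0$ they have convex hull $K(x)$.

Let $P(U)$ be the compact space of probability measures on $U$, with a metric for weak convergence. Write $\sigma(g)=\int g\,d\sigma$, and let $\delta_u$ be the point mass at $u$. A *relaxed control* is a measurable map $t\mapsto\sigma_t\in P(U)$ on an interval $[0,T]$, $T\ge0$. It drives the equation $\dot x=\sigma_t(f(x,\cdot))$. Relaxed controls converge if their durations converge and the measures $dt\,d\sigma_t$ converge weakly. We use three standard facts [16]:

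- Relaxed controls of duration at most $T$ form a compact set.
- The trajectory from a given state depends continuously, in the uniform sense, on the relaxed control.
- For compact $\Sigma\subset P(U)$, piecewise constant controls with values in $\Sigma$ are dense among those with values in $\overline{\operatorname{conv}}\,\Sigma$.

We also need one fact from percolation [17]. Keep each bond from $z$ to $z+(1,0)$ or $z+(0,1)$ in $\mathbb N^2$ independently with probability $1-\delta$. Then the probability of an infinite oriented path from the origin tends to $1$ as $\delta\to0$.

### B. Assumptions, Algorithms, and the Criterion

**Problem 1.** The data of a planning problem are:

1. A control system and a running cost $L$.
2. A bounded open set $X_{\rm rand}$, with Lebesgue measure $\mu$ scaled so that $\mu(X_{\rm rand})=1$.
3. A Borel function `Extend` that assigns to some pairs $x\ne y$ a trajectory from $x$ to $y$, called the *edge* $(x,y)$.
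4. An *environment*, consisting of open sets $X_{\rm goal}\subset X_{\rm free}\subset X_{\rm rand}$ and a state $x_{\rm start}\in X_{\rm free}$.
5. A *radius sequence* of positive numbers $r_n\to0$.

A *solution* is a trajectory in $X_{\rm free}$ from $x_{\rm start}$ to $X_{\rm goal}$. The environment is *feasible* if a solution exists, and $J^*$ is the infimum of the costs of solutions.

An edge has a duration $\tau(x,y)$, a cost $c(x,y)$, and a velocity $w(x,y)=(y-x)/c(x,y)$. Its *control distribution* $\sigma(x,y)\in P(U)$ is the law of its control at a uniformly random time. We put $\tau=\infty$ where `Extend` is undefined.

**Assumptions 1.**

1. For each $x\in X_{\rm rand}$, the set $f(x,U)$ contains two linearly independent vectors.
2. There are $C,Q,r_0>0$ such that, for $x\in X_{\rm rand}$ and $r\le r_0$,
$$C^{-1}r^Q\le\mu\{y:\tau(x,y)\le r\}\le Cr^Q. \tag{1}$$
3. Samples are independent and uniform on $X_{\rm rand}$.

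For unit-speed geodesic edges, $\tau$ is the distance and (1) is the Ahlfors regularity used in [1]. The assumptions force $Q\ge N\ge2$. They are in force for the rest of Section II.

**Algorithm 1 (PRM\*).** The vertices are $x_{\rm start}$ and those of the first $n$ samples that lie in $X_{\rm free}$. Include every directed edge that lies in $X_{\rm free}$ and has duration at most $r_n$.

**Algorithm 2 (RRT\*).** Begin with the root $x_{\rm start}$. At iteration $i$, call an edge admissible if it lies in $X_{\rm free}$ and has duration at most $r_i$.

1. Draw a sample $y$. Discard it if no admissible edge joins the tree to $y$.
2. Attach $y$ by the admissible edge that minimizes its cost from the root.
3. Make $y$ the parent of each vertex whose cost is lowered by an admissible edge from $y$.

This version of RRT\* indexes the radius by the iteration and omits the preliminary nearest-neighbor step, an omission also considered in [1].

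Let $J_n$ be the least cost of a solution in the graph after $n$ samples, so that $J_n\ge J^*$. A planner is *asymptotically optimal* if $J_n\to J^*$ in every feasible environment. Convergence is in probability for PRM\* and almost sure for RRT\*.

We call `Extend` *homogeneous* if the image of $\mu$ under $y\mapsto(\tau(x,y),\sigma(x,y))$, restricted to $\tau\le r_0$, is the same for all $x\in X_{\rm rand}$. This holds whenever `Extend` commutes with a transitive group of volume-preserving symmetries of the vector fields $f(\cdot,u)$. For example, it holds for cars and fleets of cars whose controls depend only on each car's target pose relative to its initial pose.

The criterion involves the density of short edges with a given velocity:
$$\rho_r(x,v,\eta)=r^{-Q}\,\mu\{y:\ \tau(x,y)\le r,\ |w(x,y)-v|<\eta\}.$$
A *test* is a triple $(x,e,\eta)$ in which $x\in X_{\rm rand}$, $e$ is an extreme velocity at $x$, and $\eta>0$. Write $\lambda_n=nr_n^Q$.

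**Theorem II.1.** *Suppose that Assumptions 1 hold and `Extend` is homogeneous.*

1. *PRM\* is asymptotically optimal for every radius sequence with $\lambda_n\to\infty$ if and only if*
$$\liminf_{r\to0}\rho_r(x,e,\eta)>0\quad\text{for every test.}$$
*In that case RRT\* is asymptotically optimal whenever $\sum_n r_n^{Q+1}=\infty$.*
2. *The following are equivalent:*
   - *PRM\* is asymptotically optimal for some radius sequence;*
   - *RRT\* is asymptotically optimal for some radius sequence;*
   - *$\rho_r(x,e,\eta)>0$ for every test and every $r>0$.*

Part 1 covers the radii of [1], which are multiples of $(\log n/n)^{1/Q}$ and $(\log n/n)^{1/(Q+1)}$, with any positive constant.

To state the version without homogeneity, call a function $b(r)\ge0$ *negligible* along a sequence of values of $n$ if, along it,
$$\lambda_n\ge1\quad\text{and}\quad \lambda_n^{-1/Q}\log\big(1/b(r_n)\big)\to\infty. \tag{2}$$
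Here $\log(1/0)=\infty$. Any positive power of $r$ is negligible when $\lambda_n$ is of order $\log n$.

**Theorem II.2.** *Suppose that Assumptions 1 hold.*

1. *Suppose that $\liminf_{(x',r)\to(x,0)}\rho_r(x',e,\eta)>0$ for every test. Then PRM\* is asymptotically optimal whenever $\lambda_n\to\infty$, and RRT\* is asymptotically optimal whenever $\sum_n r_n^{Q+1}=\infty$.*
2. *Fix a test $(x,e,\eta)$ and an open set $O\subset X_{\rm rand}$ containing $x$. Put $b(r)=\sup_{x'\in O}\rho_r(x',e,\eta)$. There are $\beta>0$ and a feasible environment with $J^*>0$ such that:*
   - *for PRM\*, $\mathbb P(J_n\le(1+\beta)J^*)\to0$ along any sequence on which $b$ is negligible;*
   - *if $b(r)=0$ for some $r$, then almost surely every solution made of edges through the samples, of whatever duration, costs more than $(1+\beta)J^*$.*

The next two subsections prove these theorems. Fix $M\ge1$ such that $1/M\le L\le M$, $|f|\le M$ and $|f|\le ML$ on the closed unit neighborhood of $X_{\rm rand}$. There, a trajectory of cost $c$ has duration and Euclidean length at most $Mc$. By uniform continuity,
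$$w(x,y)=W(x,\sigma(x,y))+o(1),\qquad W(x,\sigma)=\frac{\sigma(f(x,\cdot))}{\sigma(L(x,\cdot))}\in K(x), \tag{3}$$
uniformly as $\tau(x,y)\to0$.

### C. Building cheap paths

For use in Section II-E we allow extra bookkeeping. Given a continuous $g:U\to\mathbb R^{N'}$, we may append $\int g(u(t))\,dt$ to every displacement, enlarging $M$ so that it still bounds velocities. Lemmas II.5 and II.6 are proved in this generality. Elsewhere $N'=0$ unless stated otherwise.

Call $v$ *abundant* at $x_0$ if $\liminf_{(x',r)\to(x_0,0)}\rho_r(x',v,\eta)>0$ for every $\eta>0$. By (1), targets with $\tau<\kappa r$ have volume at most $C\kappa^Qr^Q$. So for abundant $v$ and any $\eta>0$, every small enough $\kappa>0$ satisfies
$$\mu\{y:\ \kappa r\le\tau(x',y)\le r,\ |w(x',y)-v|<\eta\}\ge\kappa r^Q \tag{4}$$
for all $r<\kappa$ and $x'\in B(x_0,\kappa)\subset X_{\rm rand}$.

A *$(v,h,\epsilon)$-chain* is a concatenation of edges through distinct samples, with cost at most $(1+\epsilon)h$ and displacement within $\epsilon h$ of $hv$. Obstacles are ignored for now.

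**Definition II.3.** A vector $v$ is *realizable* at $x_0$ if for every $\epsilon\in(0,1]$ there is $h_0>0$ such that the following holds for each $h\in(0,h_0]$.

- For PRM\*: for each positive integer $H$, a batch of $\lfloor n/H\rfloor$ samples contains a $(v,h,\epsilon)$-chain from $x$ with edge durations at most $r_n$, with probability tending to $1$ uniformly in $x\in B(x_0,h_0)$.
- For RRT\*: for each such $x$ and each $i_0$, the samples after $i_0$ almost surely contain a $(v,h,\epsilon)$-chain from $x$ whose vertices are drawn in order. An edge ending at sample $i$ must have duration at most $r_i$.

**Lemma II.4.** *If every $v\in K(x)$ is realizable at $x$, for every $x\in X_{\rm rand}$, then the planner is asymptotically optimal.*

*Proof.* We may assume $x_{\rm start}\notin X_{\rm goal}$. Fix a solution $\gamma$ and $\zeta\in(0,1]$. Choose $\delta>0$ so that the closed $2\delta$-neighborhood of $\gamma$ is free and the closed $\delta$-ball about its endpoint lies in the goal.

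Choose a Lipschitz $L'$ with $L\le L'\le(1+\zeta)L$ on $\overline{X_{\rm rand}}\times U$, and put $F=f/L'$. Then $F(x,u)\in K(x)$, and $F$ has some Lipschitz constant $\Lambda$ in $x$. Parametrize $\gamma$ by its $L'$-cost. It then solves $\dot\gamma=F(\gamma,u)$ on $[0,T]$, where $T\le(1+\zeta)J(\gamma)$.

Take $0<\epsilon\le\zeta$ with $4\epsilon T\exp(\Lambda T)\le\delta$. The set
$$Z=\{(x,v):\operatorname{dist}(x,\gamma)\le\delta,\ v\in K(x)\}$$
is compact. Cover it by finitely many sets $B(x_0,h_0)\times B(v_0,\epsilon)$, with $(x_0,v_0)\in Z$ and $h_0$ from Definition II.3. Choose an integer $H$ so that $h=T/H$ is smaller than all these $h_0$ and
$$2Mh\le\delta,\qquad T\exp(\Lambda T)(2\epsilon+\Lambda Mh)\le\delta .$$

Start from $z_0=x_{\rm start}$. Given $z_j$ with $d_j=|z_j-\gamma(jh)|\le\delta$, set
$$v=\frac1h\int_{jh}^{(j+1)h}F(z_j,u(s))\,ds\in K(z_j).$$
Take the first member of the cover containing $(z_j,v)$, and follow a $(v_0,h,\epsilon)$-chain from $z_j$ to a point $z_{j+1}$. Then
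$$d_{j+1}\le(1+\Lambda h)d_j+h(2\epsilon+\Lambda Mh),$$
so by induction $d_j\le\delta$ for all $j\le H$. Each chain stays within $2Mh$ of its first point and is therefore free. The concatenation is a solution of cost at most $(1+\zeta)^2J(\gamma)$.

For PRM\*, give each of the $H$ stages its own batch. All stages succeed with probability tending to $1$.

For RRT\*, begin each stage at the stopping time when the previous chain first appears. All stages finish almost surely. By induction, each vertex of the concatenation enters the tree with cost at most its cost along the concatenation, because tree costs never increase. Since $\gamma$ and $\zeta$ were arbitrary, the lemma follows. ∎

We build chains from pieces called *legs*. Fix vectors $v_1,\dots,v_q$ of norm at most $M$, a tolerance $\eta\le1$, and budgets $b_k\ge0$. An edge has *type $k$* if $|w-v_k|<\eta$. For $k=1,\dots,q$ in turn, a leg takes edges of type $k$ until their total cost first reaches $b_k$. If all durations are at most $r$, each budget is exceeded by at most $Mr$. Hence the cost and displacement $\Delta$ of the leg satisfy
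$$\text{cost}\le\sum_k b_k+qMr,\qquad \Big|\Delta-\sum_k b_kv_k\Big|\le\eta\sum_k b_k+2qM^2r. \tag{5}$$
The cost bound also holds for an unfinished leg.

**Lemma II.5.** *Let $v=\sum_k\alpha_kv_k$ with $\alpha_k\ge0$ and $\sum_k\alpha_k\le1$. Let $\epsilon\in(0,1]$, $B(x_0,\kappa)\subset X_{\rm rand}$, and $0<h\le h_0=\kappa/(4M)$. Suppose that for each index $i$ in a set $I$ there are $p_i,t_i>0$ and $s_i\le\epsilon h/(4qM^2)$ with*
$$\mu\{y:\ t_i\le\tau(x',y)\le s_i,\ |w(x',y)-v_k|<\epsilon/2\}\ge p_i$$
*for all $k$ and all $x'\in B(x_0,\kappa)$. Fix $x\in B(x_0,h_0)$. Except with probability at most $2Mh/\sum_{i\in I}p_it_i$, the samples indexed by $I$ contain an ordered $(v,h,\epsilon)$-chain from $x$, in which an edge ending at sample $i$ has duration at most $s_i$.*

*Proof.* Build one leg with budgets $\alpha_kh$ and tolerance $\epsilon/2$. Scan the samples in order, accepting sample $i$ if it lies in the displayed set for the current endpoint and type. By (5), the leg costs at most $2h$, stays in $B(x_0,\kappa)$, and is a $(v,h,\epsilon)$-chain once finished.

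Its duration is at most $2Mh$. While it is unfinished, sample $i$ adds at least $p_it_i$ to the duration in conditional expectation. Thus $\mathbb P(\text{never finished})\sum_{i\in I}p_it_i\le2Mh$. ∎

For PRM\* with slowly growing $\lambda_n$, a single greedy chain would meet a dead end. We let it branch in two nearly parallel directions.

**Lemma II.6.** *Let $A$ be a set of vectors abundant at $x_0$ whose first $N$ coordinates span at least a plane. If $\lambda_n\to\infty$, then every $v\in\operatorname{conv}(A\cup\{0\})$ is realizable at $x_0$ for PRM\*.*

*Proof.* *Two directions.* Take two vectors of $A$ whose first $N$ coordinates are independent, and move $v$ a fraction $t$ of the way toward each. The exterior product of the resulting projections to $\mathbb R^N$ is a polynomial in $t$ that is nonzero at $t=1$. So a small $t>0$ gives vectors $a^1,a^2$ within $\epsilon/4$ of $v$, with independent projections. Write
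$$a^j=\sum_{k=1}^q\alpha_k^jv_k,\qquad v_k\in A,\quad \alpha^j_k\ge0,\quad \sum_k\alpha_k^j\le1 .$$

Give $\mathbb R^2$ the maximum norm. Choose a linear map $\pi$, depending only on the first $N$ coordinates, with $\pi a^1=(1,0)$ and $\pi a^2=(0,1)$. Put $\eta=\min\{\epsilon/8,1/(10\|\pi\|)\}$, and take $\kappa$ satisfying (4) for every $v_k$. Set
$$h_0=\frac{\kappa}{22M},\qquad R=\frac{2qM^2}{\eta},\qquad \ell=Rr_n .$$
Fix $h\le h_0$ and $x\in B(x_0,h_0)$, and take $n$ so large that $r_n<\kappa$ and $\ell\le h$.

*Legs.* Let $s\in[0,3]^2$ with $1\le s_1+s_2\le5$. An *$s$-leg* has budgets $\ell(s_1\alpha_k^1+s_2\alpha_k^2)$ and edge durations in $[\kappa r_n,r_n]$. Call $\theta=\ell(s_1+s_2)$ its nominal cost. By (5),
$$\text{cost}\le(1+\eta)\theta\le10\ell,\qquad |\Delta-\ell(s_1a^1+s_2a^2)|\le2\eta\theta. \tag{6}$$
In particular, $\|\pi\Delta/\ell-s\|\le1$. The leg has at most $S=\lceil5RM/\kappa\rceil+q$ edges, a bound independent of $n$.

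*Exploration.* Consider the oriented lattice generated by the steps $(2,1)$ and $(1,2)$, which is a copy of $\mathbb N^2$. Put $\phi(y)=\pi(y-x)/\ell$, and say that $y$ *represents* a site $z$ if $\|\phi(y)-z\|\le1$. Thus $x$ represents the origin.

Suppose that $y$ represents $z$, and that $z'$ is a successor of $z$. Then $s=z'-\phi(y)$ is an allowed parameter, and any $s$-leg from $y$ ends at a representative of $z'$.

Explore $\lceil h/\ell\rceil$ generations in order. From each reached site, attempt such a leg along both outgoing bonds. Keep the first representative found for each new site. Every chain considered costs at most $10\ell\lceil h/\ell\rceil\le20h$, so it stays in $B(x_0,\kappa)$.

*Independence.* With probability tending to $1$, the batch contains a Poisson process of intensity $n\mu/(2H)$ on $X_{\rm rand}$. We work with this process.

By (6), every candidate vertex for a leg from $z$ lies in the region $\{y:\|\phi(y)-z\|\le D\}$, where $D=1+10M\|\pi\|$. Fix an integer $D'>2D$. Color each bond by its direction and its initial site modulo $D'$. Distinct bonds of the same color have disjoint regions.

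Split the process into $2D'^2S$ independent processes of equal intensity, one for each color and step number. At step $j$ of a bond, choose a vertex in the set (4) from the process for that color and step. The restrictions of these processes used by different bonds and steps are independent, and all chosen vertices are distinct. Given the previous attempts, a bond fails with probability at most
$$\delta_n=S\exp\!\Big(-\frac{\kappa\lambda_n}{4HD'^2S}\Big)\longrightarrow0 .$$
Each bond is tried at most once. Coupling the attempts one at a time, the reached sites contain the cluster of the origin in oriented percolation with parameter $1-\delta_n$, up to the last generation. That generation is therefore reached with probability tending to $1$, uniformly in $x$.

*Conclusion.* Follow a sequence of legs to the last generation, and stop when the total nominal cost $\Theta$ first reaches $h$. Then $h\le\Theta\le h+5\ell$. By (6), the cost is at most $(1+\epsilon/8)\Theta$ and the displacement is within $\epsilon\Theta/2$ of $\Theta v$. Since $\ell\to0$, this is a $(v,h,\epsilon)$-chain for large $n$. ∎

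*Proof of Theorem II.2(1).* The extreme velocities at each point are abundant, and they span at least a plane. Lemma II.6 makes all of $K(x)$ realizable for PRM\*. For RRT\*, apply Lemma II.5 to a tail of the sample sequence, with $s_i=r_i$, $t_i=\kappa r_i$ and $p_i=\kappa r_i^Q$. Then $\sum p_it_i=\infty$, so the failure probability is zero. Lemma II.4 finishes both cases. ∎

### D. Rare edges and the proof of the criterion

The converse must account for the planner's ability to seek out rare edges among exponentially many paths.

**Lemma II.7.** *Let $\mathcal B$ be a Borel set of edges, and put*
$$b(r)=r^{-Q}\sup_{x\in X_{\rm rand}}\mu\{y:\tau(x,y)\le r,\ (x,y)\in\mathcal B\}.$$

1. *Fix $T,\epsilon>0$. Consider the event that the PRM\* graph has a simple path from $x_{\rm start}$, of duration at most $T$, with at least $\epsilon/r_n$ edges in $\mathcal B$. Its probability tends to $0$ along any sequence on which $b$ is negligible.*
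2. *If $\liminf_{r\to0}b(r)=0$, there is a radius sequence with $\lambda_n\to\infty$ for which $b$ is negligible along a subsequence.*

*Proof.* Write $r=r_n$ and $\lambda=\lambda_n$, and set
$$t=(4C\Gamma(Q+1)\lambda)^{1/Q},\qquad s=\exp\big((tT+1)/\epsilon\big).$$
Give an edge of duration $\tau\le r$ the weight $\exp(-t\tau/r)$, multiplied by $s$ if the edge is in $\mathcal B$. Longer edges have weight zero. Integration by parts and (1) give
$$n\int_{\tau(x,y)\le r}\exp(-t\tau(x,y)/r)\,d\mu(y)\le C\Gamma(Q+1)\lambda t^{-Q}=\tfrac14 .$$
The edges in $\mathcal B$ add at most $\lambda s\,b(r)$. Since $\log(\lambda s)=O(\lambda^{1/Q})$, condition (2) makes this at most $1/4$ eventually.

Weight a path by the product of its edge weights. Integrating out the vertices from last to first, the expected total weight of simple paths from $x_{\rm start}$ with $j$ edges is at most $2^{-j}$. The sum over $j\ge1$ is at most $1$. A path as in the statement has weight at least $\exp(-tT/r)s^{\epsilon/r}=\exp(1/r)$. Markov's inequality proves part 1.

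For part 2, take $s_j\to0$ with $b(s_j)\to0$. Choose $a_j\to\infty$ with $a_j^{1/Q}=o(\log(1/b(s_j)))$. After passing to a subsequence, the integers $n_j=\lceil a_js_j^{-Q}\rceil$ increase strictly. Put $r_n=s_j$ for $n_j\le n<n_{j+1}$. Then $\lambda_n\to\infty$, and (2) holds along $(n_j)$. ∎

*Proof of Theorem II.2(2).* Decreasing $\eta$ only decreases $b$, so assume $\eta<|e|$. The convex hull of $K(x)\setminus B(e,\eta/2)$ is compact and contains $0$. It omits $e$, because $e$ is extreme. So there are a linear functional $\xi$ and $\beta\in(0,1/4]$ with $\xi(e)=1$ and $\xi\le1-4\beta$ on this hull.

Let $X_{\rm free}\subset O$ be a ball about $x$ so small that every trajectory in it has velocity within $\min\{\eta/2,\beta/|\xi|\}$ of $K(x)$. Let $\mathcal B$ be the set of edges starting in $O$ with $|w-e|<\eta$. Every free edge outside $\mathcal B$ has $\xi(w)\le1-3\beta$. Put
$$x_{\rm start}=x,\qquad X_{\rm goal}=\{y\in X_{\rm free}:\xi(y-x)>h\}.$$
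For small $h>0$, the constant control that produces $e$ shows that $J^*\le h/(1-\beta)$. Also $J^*\ge h/(M|\xi|)>0$.

Consider a solution made of edges, with cost $c\le(1+\beta)J^*\le h/(1-2\beta)$. After removing cycles it is a simple path, of duration at most $2Mh$. If its edges in $\mathcal B$ have total cost $c'$, then
$$h<(1-3\beta)c+M|\xi|c',\qquad\text{so}\qquad c'\ge\frac{\beta h}{M|\xi|}.$$
In PRM\* this requires at least $\beta h/(M^2|\xi|r_n)$ edges of $\mathcal B$, and Lemma II.7 applies.

If $b(r)=0$, choose $h$ with $2Mh\le r$ as well. Almost surely no edge of $\mathcal B$ of duration at most $r$ leads from $x_{\rm start}$ or a sample to another sample. So no such solution exists. ∎

*Proof of Theorem II.1.* By (3), homogeneity, and uniform continuity of $W$, each $\eta>0$ has a $\delta(\eta)>0$ with the following property. For $x,x'\in X_{\rm rand}$ with $|x-x'|<\delta(\eta)$, for $0\le t\le r<\delta(\eta)$, and for all $v$,
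$$\begin{aligned}&\mu\{y:t\le\tau(x,y)\le r,\ |w(x,y)-v|<\eta\}\\&\qquad\le\mu\{y:t\le\tau(x',y)\le r,\ |w(x',y)-v|<2\eta\}.\end{aligned}\tag{7}$$

*Part 1.* If every test has positive lower limit, (7) gives the hypothesis of Theorem II.2(1). Suppose instead that $(x,e,\eta)$ has lower limit zero. By (7), so does $\sup_{x'\in O}\rho_r(x',e,\eta/2)$ for a small neighborhood $O$ of $x$. Lemma II.7(2) and Theorem II.2(2) then give radii with $\lambda_n\to\infty$ for which PRM\* fails.

*Part 2.* If some $\rho_r(x,e,\eta)$ vanishes, the same supremum vanishes for small $r$. By Theorem II.2(2), both planners fail for every radius sequence.

Suppose that none vanishes. For each $j\ge1$ fix $0<s_j<\min\{1/j,\delta(1/j)\}$. The pairs $(x,e)$ occurring in tests form a bounded set. Choose finitely many of them that approximate all the others, to within $\delta(1/j)$ in $x$ and $1/j$ in $e$. Applying positivity to these pairs and then using (7), we obtain $m_j\in(0,1]$ such that every pair satisfies
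$$\mu\{y:\ m_j\le\tau(x,y)\le s_j,\ |w(x,y)-e|<3/j\}\ge m_j .$$
Now fix $\epsilon$. For large $j$, a second use of (7) gives this bound with tolerance $\epsilon/2$, at every $x'\in X_{\rm rand}$ within $\delta(\epsilon/4)$ of $x$.

Choose integers $n_j\ge j/m_j^2$ with $n_{j+1}-n_j\ge1/m_j^2$, and put $r_n=s_j$ for $n_j\le n<n_{j+1}$. Apply Lemma II.5 with $p_i=t_i=m_j$ whenever the radius in use is $s_j$. For RRT\*, every tail of $\sum p_it_i$ diverges. For a PRM\* batch, the sum is $\lfloor n/H\rfloor m_j^2\to\infty$. In both cases all of $K(x)$ is realizable, and Lemma II.4 applies. ∎

### E. Non-additive costs and universal steering

A *continuous cost* is a real continuous function $\mathcal J$ of the relaxed control, with the starting state fixed. Examples include time-dependent running costs, terminal penalties, any norm of the vector of individual vehicles' costs, and the maximum of a continuous hazard function along the trajectory. We call $\mathcal J$ *coercive* if duration is bounded on each of its sublevel sets.

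Let $\mathcal J_n$ be the minimum of $\mathcal J$ over solutions that are simple paths in the PRM\* graph. Asymptotic optimality is defined as before. We do not address the complexity of computing this minimum.

The *repertoire* $\Sigma$ of `Extend` is the set of $\sigma\in P(U)$ such that
$$\liminf_{(x',r)\to(x,0)}r^{-Q}\mu\{y:\tau(x',y)\le r,\ \sigma(x',y)\in\mathcal O\}>0$$
for every $x\in X_{\rm rand}$ and every neighborhood $\mathcal O$ of $\sigma$. It is compact and does not depend on the cost.

The *effective problem* allows only relaxed controls with values in $\overline{\operatorname{conv}}\,\Sigma$. Let $\mathcal J^{\rm op}$ be the infimum of $\mathcal J$ over its solutions. Let $\mathcal J^{\rm cl}\le\mathcal J^{\rm op}$ be the infimum when $X_{\rm free}$ and $X_{\rm goal}$ are replaced by their closures. Finally, let $b_\eta$ be the function in Lemma II.7 for the edges with $\operatorname{dist}(\sigma(x,y),\Sigma)\ge\eta$.

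**Theorem II.8.** *Suppose that Assumptions 1 hold and $\lambda_n\to\infty$. Suppose also that the vectors $\sigma(f(x,\cdot))$, $\sigma\in\Sigma$, span at least a plane at each $x\in X_{\rm rand}$. Let $\mathcal J$ be a continuous cost.*

1. *For every $a>\mathcal J^{\rm op}$, we have $\mathbb P(\mathcal J_n<a)\to1$.*
2. *If $\mathcal J$ is coercive and every $b_\eta$ is negligible, then $\mathbb P(\mathcal J_n>a)\to1$ for every $a<\mathcal J^{\rm cl}$.*

*Proof.* *Part 1.* By density, there is a piecewise constant $\Sigma$-valued solution with $\mathcal J<a$. We may assume that its duration $T$ is positive, since otherwise the empty path suffices. It has a neighborhood $\mathcal N$ whose members are all solutions with $\mathcal J<a$, with trajectories in a fixed compact set $Y\subset X_{\rm free}$.

Let $g$ list the monomials on $U$ up to some degree, including the constant $1$. Partition $[0,T]$ into intervals on which the control is constant. Say that an ordinary control *imitates* an interval of length $h$ and value $\sigma$ if
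$$\Big|\int g(u(t))\,dt-h\,\sigma(g)\Big|\le\epsilon h .$$
Replace any initial run of intervals by imitations. This shifts each partition time by at most $\epsilon T$. It therefore changes the integral of a fixed polynomial in $(t,u)$, of the degree covered by $g$, by $O(\epsilon+\text{mesh})$. Polynomials determine weak convergence on a compact set. So for high degree, small $\epsilon$ and small mesh, every such replacement lies in $\mathcal N$.

Apply Lemma II.6 with $L\equiv1$ and bookkeeping function $g$. For $\sigma\in\Sigma$, the vector $(\sigma(f(x_0,\cdot)),\sigma(g))$ is abundant at each $x_0$, and its chains are imitations. Cover $Y$ by finitely many of the resulting balls, for each of the finitely many values $\sigma$, and refine the partition accordingly.

Each interval can now be imitated from any point of $Y$, using its own batch, with probability tending to $1$. We do so in order. The endpoints stay in $Y$ because each partial replacement lies in $\mathcal N$. The final control belongs to a simple path in the graph and lies in $\mathcal N$.

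*Part 2.* Coercivity bounds the duration on $\{\mathcal J\le a\}$ by some $T$. We claim that for some $\eta>0$, no solution made of edges has all three of the following properties:

- $\mathcal J\le a$;
- every edge has duration at most $\eta$;
- the edges with $\operatorname{dist}(\sigma,\Sigma)\ge\eta$ have total duration at most $\eta$.

Otherwise, let $\eta\to0$ and extract a limiting relaxed control $(\sigma_t)$. For every continuous $\varphi$ on $U$ and every subinterval $I$ of its domain,
$$\int_I\sigma_t(\varphi)\,dt\le|I|\max_{\sigma\in\Sigma}\sigma(\varphi).$$
Using a countable dense set of $\varphi$ and the separation theorem, we get $\sigma_t\in\overline{\operatorname{conv}}\,\Sigma$ almost everywhere. The limit satisfies the closed constraints and has $\mathcal J\le a<\mathcal J^{\rm cl}$, a contradiction.

For this $\eta$ and large $n$, a path in the graph that is a solution with $\mathcal J\le a$ needs at least $\eta/r_n$ edges with $\operatorname{dist}(\sigma,\Sigma)\ge\eta$. Lemma II.7 completes the proof. ∎

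**Remark II.9.** The two bounds usually agree. Shrink the free space and the goal by a small safety margin $s>0$. Then $\mathcal J^{\rm op}(s')\le\mathcal J^{\rm cl}(s)\le\mathcal J^{\rm op}(s)$ for $s'<s$, so by monotonicity the bounds coincide for all but countably many $s$.

Regarding negligibility, suppose that `Extend` is homogeneous and that the images of $r^{-Q}\mu|_{\{\tau\le r\}}$ in $P(U)$ converge weakly as $r\to0$. Then $\Sigma$ is the support of the limit, and every $b_\eta(r)$ tends to $0$. All of them are negligible if $\lambda_n$ grows slowly enough.

Call `Extend` *universal* if $\delta_u\in\Sigma$ for every $u\in U$. The following modification, which also uses the current radius and a random seed, produces this property.

**Algorithm 3 (Prefixed steering).** Store with each sample $y$ an independent control $u_y$, drawn from a distribution with support $U$. To connect $x$ to $y$ at radius $r$, apply the constant control $u_y$ for time $r/2$. Then call `Extend` from the resulting state to $y$.

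**Theorem II.10.** *Suppose that Assumptions 1 hold.*

1. *If `Extend` is universal, then PRM\* is asymptotically optimal for every continuous cost whenever $\lambda_n\to\infty$. RRT\* is asymptotically optimal for every running cost whenever $\sum r_n^{Q+1}=\infty$.*
2. *If `Extend` is homogeneous and the PRM\* conclusion of part 1 holds, then `Extend` is universal.*
3. *Whether or not `Extend` is universal, both conclusions of part 1 hold when edges are generated by Algorithm 3.*

*Proof.* *Part 1.* Here $\overline{\operatorname{conv}}\,\Sigma=P(U)$, so Theorem II.8(1) gives the claim for PRM\*. Every extreme velocity has the form $W(x,\delta_u)$, so it is abundant by (3). Theorem II.2(1) gives the claim for RRT\*.

*Part 2.* Suppose that $\delta_{u_0}\notin\Sigma$. By homogeneity, there is $\beta\in(0,1]$ such that the set $\mathcal B$ of edges on which $|u-u_0|$ has mean less than $\beta$ satisfies $\liminf b(r)=0$. Take $X_{\rm goal}=X_{\rm free}=X_{\rm rand}$, a small $T_0>0$, and
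$$\mathcal J=|T-T_0|+\int_0^T|u(t)-u_0|\,dt .$$
The constant control $u_0$ attains the optimum $0$. A path with $\mathcal J\le\beta T_0/4$ has duration between $3T_0/4$ and $5T_0/4$, and spends at most $T_0/4$ outside $\mathcal B$. It therefore has at least $T_0/(2r_n)$ edges in $\mathcal B$. By Lemma II.7, PRM\* fails for some radii with $\lambda_n\to\infty$.

*Part 3.* Fix $u_0\in U$, $\beta>0$ and $\vartheta\in(0,1/2]$. Let $p_0>0$ be the probability that a seed is within $\beta$ of $u_0$. Consider the pairs $(y,u_y)$ with such a seed for which the call to `Extend` takes time at most $\vartheta r$. By (1), they have product measure at least $p_0C^{-1}\vartheta^Qr^Q$ for small $r$, locally uniformly in $x$.

The resulting edges have duration in $[r/2,r]$, and on them $|u-u_0|$ has mean at most $\beta+2\vartheta\operatorname{diam}U$. Since $\beta$ and $\vartheta$ are arbitrary, (4) holds for the velocity of every constant control, with any bookkeeping function, once $\mu$ is replaced by the product measure. The arguments behind part 1 use `Extend` only through (4) at the current radius. They therefore apply unchanged to the independent marked samples $(y,u_y)$. ∎

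## III. Applications

We first revisit the example that raised the compatibility question. We then turn to geodesic steering for fleets, and finally to Reeds-Shepp cars.

### A. Two robots on rails

Let $\dot x=u$ in $\mathbb R^2$, with $U$ the unit circle of the $\ell^1$ norm. Let $L(x,u)=\|u\|$ for any norm, so that $K(x)$ is the unit ball of that norm. Manhattan steering moves one coordinate and then the other. It is homogeneous with $Q=2$, and by scaling $\rho_r$ does not depend on $r$.

Its velocities fill the boundary of the rhombus whose vertices are the four unit vectors on the axes. By Theorem II.1, it can minimize $\|\cdot\|$-length exactly when the unit ball is this rhombus. Thus the compatible norms are precisely the weighted $\ell^1$ norms.

The two criteria in Theorem II.1 really differ. Take the Euclidean cost. Use a straight edge when $|y-x|$ lies in $\bigcup_{j\ge1}[2^{-j},2^{-j}+4^{-j}]$, and a Manhattan edge otherwise. Every $\rho_r$ is positive, so both planners converge for suitable radii. Near the diagonal extreme velocity, however, $\rho_r=O(r)$. By Theorem II.2(2), PRM\* fails at every constant multiple of $(\log n/n)^{1/2}$.

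A repertoire need not contain any constant control. Let $U$ be the Euclidean unit circle, and join $x$ to $y$ by the counterclockwise half-circle with diameter $xy$. Then $\Sigma$ consists of the uniform distributions on half-circles, and every $b_\eta$ vanishes. For Euclidean length, the effective problem is the shortest-path problem with all lengths multiplied by $\pi/2$.

### B. Geodesic steering and coupled vehicles

**Lemma III.1.** *Suppose that Assumptions 1 hold, and that `Extend` returns a cheapest trajectory for every pair that can be joined at sufficiently small cost. Let $e=f(x,u)/L(x,u)$ be an extreme velocity, and let $\eta>0$. Then there is $\vartheta>0$ such that, for $|x'-x|<\vartheta$ and $0<t<\vartheta$, the targets $y$ with*
$$|w(x',y)-e|<\eta,\qquad |c(x',y)/t-L(x,u)|<\eta$$
*have volume at least $C^{-1}(\vartheta t)^Q$. In particular, $e$ is abundant.*

*Proof.* Let $z$ be reached from $x'$ by applying $u$ for time $t$. By (1), the targets with $\tau(z,y)\le\vartheta t$ have the stated volume. Along any sequence of such choices with $\vartheta\to0$, we have $(y-x')/t\to f(x,u)\ne0$. Comparison with the route through $z$ gives $\limsup c(x',y)/t\le L(x,u)$.

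Every limit of the bounded velocities $w(x',y)$ is therefore $se$ for some $s\ge1$, and it lies in $K(x)$ by (3). Since $0\in K(x)$ and $e$ is extreme, $s=1$. Both inequalities follow for small $\vartheta$. Taking $\eta\le1$ and $t=r/(2M^2)$ gives $\tau\le r$, and hence abundance. ∎

Now consider a sub-Finsler vehicle $\dot x=\sum_i u_iX_i(x)$, with pointwise independent vector fields $X_i$ and with $U$ the unit sphere of a norm.

For a fleet of $m$ vehicles and a coupling parameter $1\le p\le\infty$, the joint norm is the $\ell^p$ sum of the individual norms. The *synchronized steering* of [1] runs individual geodesics of lengths $T_i$ at the speeds $T_i/\|(T_1,\dots,T_m)\|_p$. As shown there, it is geodesic, and it satisfies (1) with the sum of the individual exponents.

**Theorem III.2.** *Under Assumptions 1, geodesic steering for a strictly convex norm is universal. So is synchronized steering for a fleet of such vehicles, for every $1\le p\le\infty$. In particular, this applies to sub-Riemannian vehicles satisfying Assumptions 1.*

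*Proof.* Apply Lemma III.1 with $L\equiv1$, at an extreme point $u$ of the unit ball. Since the $X_i$ are independent, (3) shows that the mean controls of the resulting edges approach $u$. The only probability measure on the ball with barycenter $u$ is $\delta_u$, so their control distributions approach $\delta_u$. Hence $\delta_u\in\Sigma$. For a strictly convex norm, every $u\in U$ is extreme.

An $\ell^2$ sum of strictly convex norms is strictly convex, which settles fleets with $p=2$. Changing $p$ rescales time on each edge by a constant between $1/m$ and $m$. It transforms control distributions by the radial homeomorphism between the two unit spheres. Both operations preserve universality. ∎

For these fleets, a single PRM\* roadmap therefore serves every continuous cost, whichever coupling parameter was used to build it.

### C. Reeds-Shepp vehicles

A Reeds-Shepp car with unit turning radius obeys
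$$\dot x_1=u_1\cos\theta,\qquad \dot x_2=u_1\sin\theta,\qquad\dot\theta=u_2 .$$
In its sub-Finsler description, $U$ is the boundary of the square $[-1,1]^2$ and $Q=4$ [1]. Poses at distance at most $1$ are joined by a geodesic with at most five pieces [20], [21], each using one of the six controls
$$U_6=\{-1,1\}\times\{-1,0,1\}.$$
Let `Extend` return such a geodesic for these pairs, and use synchronized steering for a fleet. Every edge then has controls in
$$U_0=\{(a_1u^1,\dots,a_mu^m):\ u^i\in U_6,\ a_i\ge0,\ \|a\|_p=1\}.$$
Define $K_0(x)$ like $K(x)$, using only the controls in $U_0$.

**Theorem III.3.** *Consider $m\ge1$ Reeds-Shepp cars with this steering, any $1\le p\le\infty$, and any running cost. Suppose that $\lambda_n\to\infty$ for PRM\* and $\sum r_n^{Q+1}=\infty$ for RRT\*, where $Q=4m$. Both planners converge to the infimum of the cost over solutions with controls in $U_0$. They are asymptotically optimal if and only if $K_0(x)=K(x)$ for every $x\in X_{\rm rand}$.*

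*Proof.* We show that `Extend` is universal for the system with control set $U_0$. First consider one car and $u\in U_6$. We claim that for any tolerance and all small $t$, a set of targets of volume at least a constant times $t^4$ has $\tau/t$ near $1$ and control distribution near $\delta_u$. For the four corners of the square, this follows from Lemma III.1 as in the proof of Theorem III.2.

By symmetry, it remains to treat $u=(1,0)$, starting at the origin. Fix a small $\vartheta>0$ and put $s=\vartheta t$. Drive straight for time $t$. Then, always moving forward, turn left for time $\alpha$, go straight for time $\beta$, and turn left for time $\alpha'$, with $\alpha,\beta,\alpha'\in(0,s)$. The endpoint is
$$y=(t+\beta\cos\alpha+\sin\theta,\ \beta\sin\alpha+1-\cos\theta,\ \theta),\qquad\theta=\alpha+\alpha'.$$
This map is injective with absolute Jacobian $\beta$, so these targets have Lebesgue volume $s^4/2$.

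For any trajectory from the origin to $y$,
$$\text{duration}-y_1=\int(1-u_1\cos\theta)\,dt .$$
On the route just described this is at most $6s^3$, and so the same bound holds on the geodesic. Also $t\le\tau\le t+3s$.

For small $t$ we have $|\theta|\le1$ on the geodesic. The integrand is then at least $\theta^2/3$, and it is at least $1$ during backward motion. A turning piece of duration $d$ has $\int\theta^2\,dt\ge d^3/12$, which forces $d\le6s$. Thus the geodesic uses the control $(1,0)$ except during a time of at most $30s+6s^3$. This proves the claim.

For a fleet, fix $a$ with all $a_i>0$, and take the product of these target sets with $t_i=a_ir/2$. It has volume at least a constant times $r^{4m}$. Its synchronized edges have duration at most $r$ and control distributions near the point mass at $(a_1u^1,\dots,a_mu^m)$. Since $\Sigma$ is closed, it contains every point mass on $U_0$. Theorem II.10(1), applied with control set $U_0$, gives the stated limit.

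If $K_0=K$, every extreme velocity comes from a control in $U_0$ and is abundant, so Theorem II.2(1) applies. Otherwise some extreme velocity at some $x$ lies outside $K_0(x)$. By (3), no short edge near $x$ has velocity close to it, and Theorem II.2(2) applies. ∎

For one car, the points of $U_6$ cut the boundary of the square into six segments. If $L(x,\cdot)$ is concave on each segment, then every $f/L$ is a convex combination of $0$ and two values from $U_6$. Such costs are compatible. They include
$$L=1+a(x)|u_2|+b(x)(1-u_1)$$
for continuous $a,b\ge0$, which penalizes turning and reversing by amounts that depend on the pose.

The comfort cost $L=1+u_2^2$ is incompatible. In the car's frame, $K_0$ is the hexagon with vertices $(\pm1,0)$ and $(\pm\frac12,\pm\frac12)$. The control $(1,\frac12)$ has velocity $(\frac45,\frac25)$, which lies outside it. Since $u_2^2=|u_2|$ on $U_6$, the planners converge to the optimum for $1+|u_2|$ instead.

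**Remark III.4.** No other choice of geodesics repairs this. By the maximum principle, a geodesic has a nowhere vanishing covector, and its control maximizes $u_1h_1+u_2h_2$. Here $h_1,h_2,h_3$ are the forward, turning and sideways components of the covector, which satisfy $\dot h_2=-u_1h_3$ and $\dot h_3=-u_2h_1$.

Suppose that $0<|u_2|<1$ on a set of positive measure. There $|u_1|=1$ and $h_2=0$. Differentiating on this set gives $h_3=0$ and then $h_1=0$ almost everywhere, a contradiction. So every geodesic has $u_2\in\{-1,0,1\}$ almost everywhere, and its values of $f/L$ stay in the hexagon. To minimize the comfort cost one must give up geodesic edges, for example by using Algorithm 3.

## IV. Summary and Conclusions

Under Assumptions 1, we characterized the running costs that PRM\* and RRT\* can minimize with a homogeneous steering function. A suitable radius sequence exists exactly when short edges approximate every extreme velocity on a positive volume of targets. PRM\* works at all radii above the scale $n^{-1/Q}$ exactly when those targets have positive lower density. We also described the limiting problem for continuous costs under the hypotheses of Theorem II.8, and showed that a random constant prefix removes the compatibility restriction.

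In the examples of [1], Manhattan steering is compatible with no norms other than weighted $\ell^1$ norms. Synchronized steering is compatible with every cost for sub-Riemannian fleets, and with an explicit proper class of running costs for Reeds-Shepp fleets.

Three questions remain. Without homogeneity, the conditions in Theorem II.2 differ by an infimum versus a supremum over nearby states. We have not shown that positive lower density is necessary for RRT\* at its usual radius. Finally, the criterion is stated in terms of velocities, so it does not cover fractal state spaces such as the Sierpinski gasket.
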